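\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\BB}{\mathcal{B}}
\renewcommand{\AA}{\mathcal{A}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\dual}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof of Bouligand Differentiability for\\ Total Variation-Based Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of De los Reyes' theorem on the directional derivative of the solution mapping of a variational inequality (VI) with a discrete total variation term. The proof consists of one Taylor expansion of the energy and one comparison of two energy values. It uses neither dual variables nor generalized second derivatives. We then show that both inclusions in the accompanying description of the Bouligand subdifferential fail in general. We prove that description under a nondegeneracy condition, and a corrected one for scalar differences. The strong stationarity system of the associated control problem is recovered in a few lines.
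\end{abstract}

\section{Introduction}
In this paper we revisit the sensitivity analysis of variational inequalities of the second kind whose nonsmooth term is a discrete total variation. Discretized models of viscoplastic flow and image denoising are of this type, and their optimal control requires derivatives of the solution mapping $S$. The central theorem of De los Reyes \cite[Theorem~2.7]{DLR}, on which the rest of that paper is built, states that $S$ is directionally differentiable everywhere and that the derivative solves a VI of the first kind on an explicit cone. Our first goal is a simpler proof of this theorem.

Results of this kind go back to Mignot \cite{Mignot} and Haraux \cite{Haraux}. For the present problem two routes are available. The one in \cite{DLR}, related to \cite{DLRM,DLRV}, studies difference quotients in a primal-dual system. It needs convergent subsequences of the possibly nonunique dual variables, a proof that the cone does not depend on them, a feasibility result, and two estimates for the dual quotients.

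The other route is through twice epi-differentiability \cite{Do}, \cite[Chapter~13]{RW}. One first shows that the nonsmooth term has this property and computes its second subderivative. This can be done from \cite[Example~2.7]{Do} and a sum rule, or from \cite[Proposition~3.7]{OM}, because the total variation is decomposable in the sense of Shapiro \cite{Shapiro}. A general theorem then transfers the result to $S$. The most elementary such theorem we know is due to Christof and Wachsmuth \cite[Theorem~2.13]{CW}, see also \cite{Christof}. It passes to the limit in the VI along a recovery sequence for each test vector.

We work instead with values of the energy and use a single comparison point. The ingredients are classical. The splitting into a smooth and a positively homogeneous part is the structure exploited in \cite{Do,Shapiro}, and comparing values along a path is standard in perturbation analysis \cite{BS}. The last step is the usual convergence argument for penalty methods \cite{FM}, see also \cite{Attouch}. Our point is that these suffice for the whole theorem, so that the dual analysis, the epi-derivative calculus and the transfer theorem can all be dropped.

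Our second goal concerns the formula for the Bouligand subdifferential of $S$ in \cite[Theorems~3.1 and~3.3]{DLR}. This formula is false in the stated generality, so we prove what we can in its place. In summary, we obtain:
\begin{itemize}
\item[i)] a self-contained proof of \cite[Theorem~2.7]{DLR} at full strength, without the injectivity assumption made there;
\item[ii)] counterexamples to both inclusions in the subdifferential formula, together with corrected statements;
\item[iii)] a short derivation of the strong stationarity system of \cite[Theorem~4.2]{DLR}.
\end{itemize}
These three points occupy Sections~2, 3 and~4, respectively. The proof of the main theorem ends with Theorem~\ref{thm:main} and uses nothing that follows it.

\section{Directional derivative of the solution mapping}
Let $A\in\R^{n\times n}$ be symmetric with smallest eigenvalue $\alpha>0$, and let $\K_1,\dots,\K_m\in\R^{d\times n}$ be arbitrary. The vector $\K_jy$ is the discrete gradient on element $j$, written $(\K y)_j$ in \cite{DLR}. All norms are Euclidean. Given $u\in\R^n$, we seek $y\in\R^n$ with
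\begin{equation}\label{eq:vi}
\dual{Ay-u}{v-y}+\sum_{j=1}^m\big(|\K_jv|-|\K_jy|\big)\ge0\qquad\forall\,v\in\R^n.
\end{equation}
This says that $y$ minimizes the strictly convex, coercive energy
\[
E_u(x):=\tfrac12\dual{Ax}{x}-\dual{u}{x}+\sum_{j=1}^m|\K_jx|,
\]
so there is exactly one solution $y=S(u)$. Testing the inequalities for $u$ and $u'$ with each other's solutions and adding them gives
\begin{equation}\label{eq:lip}
|S(u)-S(u')|\le\alpha^{-1}|u-u'|.
\end{equation}

For $x\in\R^n$, let $\II(x):=\{j:\K_jx\ne0\}$ and $\AA(x):=\{j:\K_jx=0\}$ be the inactive and active sets. Let $L(x)$ be the Hessian at $x$ of $z\mapsto\frac12\dual{Az}{z}+\sum_{j\in\II(x)}|\K_jz|$, that is,
\begin{equation}\label{eq:L}
\dual{L(x)v}{w}=\dual{Av}{w}+\sum_{j\in\II(x)}\Big\langle\frac{\K_jv}{|\K_jx|}-\dual{\K_jx}{\K_jv}\frac{\K_jx}{|\K_jx|^3},\,\K_jw\Big\rangle .
\end{equation}
Each term of the sum is symmetric and positive semidefinite, so $L(x)$ is positive definite.

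We now fix $u$ and $y=S(u)$, and write $\II,\AA,L$ for $\II(y),\AA(y),L(y)$. Set
\[
g(v):=\dual{Ay-u}{v}+\sum_{j\in\II}\Big\langle\frac{\K_jy}{|\K_jy|},\,\K_jv\Big\rangle+\sum_{j\in\AA}|\K_jv|,
\qquad \KK:=\{v\in\R^n:g(v)\le0\}.
\]
Since $g$ is a linear function plus a seminorm, $\KK$ is a closed convex cone. It is the cone $\KK(y)$ of \cite[Theorem~2.7]{DLR}, and that theorem reads as follows.

\begin{theorem}\label{thm:main}
For all $u,h\in\R^n$, the directional derivative $S'(u;h)$ exists and is the unique solution $\eta$ of
\begin{equation}\label{eq:vi1}
\eta\in\KK,\qquad \dual{L\eta}{v-\eta}\ge\dual{h}{v-\eta}\quad\forall\,v\in\KK.
\end{equation}
\end{theorem}

\begin{proof}
Problem \eqref{eq:vi1} characterizes the minimizers over $\KK$ of $f(v):=\frac12\dual{Lv}{v}-\dual{h}{v}$. As $L$ is positive definite, there is exactly one, which we call $\eta$.

For $j\in\AA$ and $t>0$ we have $|\K_j(y+tv)|=t|\K_jv|$. All other terms of the energy are smooth near $y$. Taylor's formula for these terms yields
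\begin{equation}\label{eq:taylor}
E_{u+th}(y+tv)-E_{u+th}(y)=t\,g(v)+t^2f(v)+O(t^3)\qquad\text{as }t\searrow0,
\end{equation}
uniformly for $v$ in bounded sets. In the case $h=0$ the left-hand side is nonnegative, which shows that $g\ge0$ on $\R^n$.

The quotient $\eta_t:=(S(u+th)-y)/t$ is bounded by \eqref{eq:lip}, and it minimizes the left-hand side of \eqref{eq:taylor} over $v$. Comparing it with $v=\eta$, for which $g(\eta)=0$, we get
\begin{equation}\label{eq:key}
\frac{g(\eta_t)}{t}+f(\eta_t)\le f(\eta)+O(t).
\end{equation}
Let $\bar\eta$ be a cluster point of $\eta_t$ as $t\searrow0$. Multiplying \eqref{eq:key} by $t$ gives $g(\bar\eta)\le0$ in the limit, so $\bar\eta\in\KK$. Dropping the nonnegative first term in \eqref{eq:key} gives $f(\bar\eta)\le f(\eta)$. Hence $\bar\eta=\eta$, and therefore $\eta_t\to\eta$.
\end{proof}

\begin{remark}\label{rem:B}
The maps $h\mapsto(S(u+th)-y)/t$ share the Lipschitz constant $\alpha^{-1}$, so they converge uniformly on the unit sphere. Thus $S(u+h)=S(u)+S'(u;h)+o(|h|)$, which means that $S$ is Bouligand differentiable.
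\end{remark}

Dual variables are needed only to relate $\KK$ to the biactive set. Write $\K^*q:=\sum_j\K_j^\top q_j$ for $q\in(\R^d)^m$. The sum and chain rules for finite convex functions \cite[Theorems~23.8 and~23.9]{Rock} show that $y=S(u)$ if and only if there is a \emph{slack variable} $q$ with
\begin{equation}\label{eq:slack}
Ay+\K^*q=u,\qquad |q_j|\le1,\qquad \dual{q_j}{\K_jy}=|\K_jy|\qquad(j=1,\dots,m).
\end{equation}
Fix any such $q$, and let $\BB:=\{j\in\AA:|q_j|=1\}$ be its biactive set. Since $q_j=\K_jy/|\K_jy|$ on $\II$, we have $g(v)=\sum_{j\in\AA}(|\K_jv|-\dual{q_j}{\K_jv})$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:cone}
\KK=\{v:\ \K_jv=0\ \ \forall j\in\AA\setminus\BB,\quad \K_jv\in[0,\infty)\,q_j\ \ \forall j\in\BB\}.
\end{equation}

For a subspace $V\subset\R^n$, let $G(x,V)$ be the matrix that maps $h$ to the unique solution $\eta$ of
\begin{equation}\label{eq:lin}
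\eta\in V,\qquad\dual{L(x)\eta}{v}=\dual{h}{v}\quad\forall\,v\in V.
\end{equation}
Its range is $V$. We also put $Z(x):=\{v:\K_jv=0\ \forall j\in\AA(x)\}$.

\begin{corollary}\label{cor:F}
The mapping $S$ is Fr\'echet differentiable at $u$ if and only if $\KK=Z(y)$, and then $S'(u)=G(y,Z(y))$. This is the case whenever some slack variable has an empty biactive set.
\end{corollary}

\begin{proof}
If $\KK=Z(y)$, then \eqref{eq:vi1} reduces to \eqref{eq:lin} with $x=y$ and $V=Z(y)$, and Remark~\ref{rem:B} applies. For the converse, note that $S'(u;Lv)=v$ for $v\in\KK$, so $\KK$ is the range of $S'(u;\cdot)$. If this map is linear, then $\KK=\KK\cap(-\KK)=Z(y)$ by \eqref{eq:cone}. The last claim also follows from \eqref{eq:cone}.
\end{proof}

\section{Bouligand subdifferential}
The Bouligand subdifferential $\partial_BS(u)$ is the set of all limits of Jacobians $S'(u^k)$ along points of differentiability $u^k\to u$. For $\BB_1\subset\BB$, let
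\[
V(\BB_1):=\{v:\ \K_jv=0\ \ \forall j\in\AA\setminus\BB_1,\quad\K_jv\in\spa(q_j)\ \ \forall j\in\BB_1\}.
\]
For injective $\K=(\K_1,\dots,\K_m)$, Theorems~3.1 and~3.3 of \cite{DLR} assert the inclusions $\subset$ and $\supset$, respectively, in
\begin{equation}\label{eq:claim}
\partial_BS(u)=\{G(y,V(\BB_1)):\BB_1\subset\BB\}.
\end{equation}
The first inclusion already fails on a mesh with two triangles.

\begin{example}\label{ex:1}
Let $n=3$, $m=d=2$, $A=I$, $\K_1x=(x_1,x_3)$ and $\K_2x=(x_2,x_3)$. These are the two gradients of the piecewise affine function with values $0,x_1,-x_2,x_3$ at the nodes $(0,0),(1,0),(-1,0),(0,1)$, and $\K$ is injective. For $u=(1,1,0)$ we have $y=0$, and the only slack variable is $q_1=q_2=(1,0)$. Since $L=I$, every matrix on the right of \eqref{eq:claim} is an orthogonal projection.

Fix $\kappa>0$. For small $\theta>0$, put $c=\cos\theta$, $s=\sin\theta$, $r=s^2/\kappa$ and
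\[
y^\theta=r\,(c,c,s),\qquad u^\theta=y^\theta+(c,c,2s).
\]
Then $u^\theta\to u$ as $\theta\searrow0$. Moreover $y^\theta=S(u^\theta)$, because \eqref{eq:slack} holds with both slack components equal to $(c,s)$. No index is active at $y^\theta$, so $S'(u^\theta)=L(y^\theta)^{-1}$ by Corollary~\ref{cor:F}, where
\[
L(y^\theta)=I+\frac{aa^\top+bb^\top}{r},\qquad a=(-s,0,c),\quad b=(0,-s,c).
\]
For $w=(1,-1,0)$ we find $L(y^\theta)w=w+s(b-a)/r=(1+\kappa)w$. Any cluster point of the bounded family $S'(u^\theta)$ is therefore an element of $\partial_BS(u)$ with eigenvalue $1/(1+\kappa)\in(0,1)$, and it is not a projection. Since $\kappa$ is arbitrary, $\partial_BS(u)$ is even uncountable.
\end{example}

In the proof of \cite[Theorem~3.1]{DLR}, a vector $\K_jv$ parallel to $q_j$ is treated as if it were parallel to the approximating slack components. The error is then divided by a quantity that tends to zero. The next lemma gives a condition under which the passage to the limit is valid.

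\begin{lemma}\label{lem:limit}
Let $\BB_1\subset\BB$, and let $y^k\to y$ satisfy $\II(y^k)=\II\cup\BB_1$ and $q_j^k:=\K_jy^k/|\K_jy^k|\to q_j$ for $j\in\BB_1$. Suppose that each $v\in V(\BB_1)$ is a limit of vectors $v^k\in Z(y^k)$ with $\K_jv^k\in\spa(q_j^k)$ for $j\in\BB_1$. Then $G(y^k,Z(y^k))\to G(y,V(\BB_1))$.
\end{lemma}

\begin{proof}
Fix $h$ and let $\eta^k:=G(y^k,Z(y^k))h$. Testing the equation for $\eta^k$ with $\eta^k$ gives
\[
\alpha|\eta^k|^2+\sum_{j\in\BB_1}\frac{|\K_j\eta^k|^2-\dual{q_j^k}{\K_j\eta^k}^2}{|\K_jy^k|}\le\dual{h}{\eta^k}.
\]
All terms on the left are nonnegative, so $\eta^k$ and the fractions are bounded. Let $\eta$ be a cluster point of $\eta^k$. The denominators tend to zero, hence so do the numerators, and $\K_j\eta\in\spa(q_j)$ for $j\in\BB_1$. As $\K_j\eta^k=0$ on $\AA\setminus\BB_1$, we obtain $\eta\in V(\BB_1)$.

Next we test with $v^k$. The terms of \eqref{eq:L} with $j\in\BB_1$ vanish, and the others converge along the subsequence. Thus $\dual{L\eta}{v}=\dual{h}{v}$ for all $v\in V(\BB_1)$, that is, $\eta=G(y,V(\BB_1))h$.
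\end{proof}

We call $\BB_1$ \emph{attainable} if $\BB_1=\{j\in\BB:\K_jz\ne0\}$ for some $z\in\KK$. By \eqref{eq:cone}, such a $z$ lies in $V(\BB_1)$. We call $q$ \emph{nondegenerate} if the linear map
\begin{equation}\label{eq:nd}
\{v:\K_jv=0\ \forall j\in\AA\setminus\BB\}\to(\R^d)^{\BB},\qquad v\mapsto(\K_jv)_{j\in\BB},
\end{equation}
is surjective.

\begin{theorem}\label{thm:sub}
Let $y=S(u)$ and let $q$ be any slack variable.
\begin{itemize}
\item[(a)] If $\BB_1$ is attainable, then $G(y,V(\BB_1))\in\partial_BS(u)$.
\item[(b)] For every $h$ there is an attainable $\BB_1$ with $S'(u;h)=G(y,V(\BB_1))h$.
\item[(c)] If $d=1$, then $\partial_BS(u)$ consists exactly of the matrices in \textup{(a)}.
\item[(d)] If $q$ is nondegenerate, then every subset of $\BB$ is attainable and \eqref{eq:claim} holds.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $z\in\KK$ attain $\BB_1$, and put $y^k:=y+z/k$. For large $k$ we have $\II(y^k)=\II\cup\BB_1$. Define $q_j^k:=\K_jy^k/|\K_jy^k|$ on this set and $q_j^k:=(1-1/k)q_j$ elsewhere. By \eqref{eq:cone}, $q_j^k=q_j$ on $\BB_1$. Hence $q^k\to q$ and $u^k:=Ay^k+\K^*q^k\to u$. By \eqref{eq:slack}, $y^k=S(u^k)$, and the biactive set of $q^k$ is empty. So $S'(u^k)=G(y^k,Z(y^k))$ by Corollary~\ref{cor:F}, and Lemma~\ref{lem:limit} applies with $v^k=v$.

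(b) Let $\BB_1$ be the set attained by $\eta:=S'(u;h)$. For $v\in V(\BB_1)$ and small $s>0$, \eqref{eq:cone} gives $\eta\pm sv\in\KK$. Inserting these vectors in \eqref{eq:vi1} yields $\dual{L\eta}{v}=\dual{h}{v}$.

(c), (d) Let $u^k\to u$ and $S'(u^k)\to H$. Put $y^k:=S(u^k)$ and choose slack variables $q^k$. After passing to a subsequence, $q^k\to\tilde q$ and $\II(y^k)=\II\cup\BB_1$ for a fixed set $\BB_1\subset\AA$.

We first show that $\tilde q_j=q_j$ on $\BB_1$. Since $\K^*\tilde q=u-Ay=\K^*q$, the vector $p^k:=q^k+\frac12(q-\tilde q)$ satisfies $\K^*p^k=\K^*q^k$, and so
\[
\sum_j\dual{p_j^k}{\K_jy^k}=\sum_j|\K_jy^k|.
\]
If $\tilde q_j=q_j$, then $|p_j^k|\le1$. Otherwise $p_j^k$ tends to the midpoint of two distinct points of the unit ball, so $|p_j^k|<1$ for large $k$. In the second case the identity forces $\K_jy^k=0$, that is, $j\notin\BB_1$. Thus for $j\in\BB_1$ the unit vectors $q_j^k$ converge to $q_j$, and in particular $\BB_1\subset\BB$. By Corollary~\ref{cor:F} and Lemma~\ref{lem:limit}, we get $H=G(y,V(\BB_1))$ as soon as suitable vectors $v^k$ are found.

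If $d=1$, then $q_j^k=q_j\in\{\pm1\}$ on $\BB_1$ for large $k$. We may take $v^k=v$. Moreover, $z=y^k$ lies in $\KK$ by \eqref{eq:cone} and attains $\BB_1$. Together with (a), this proves (c).

If $q$ is nondegenerate, let $R$ be a linear right inverse of \eqref{eq:nd}. We take $v^k:=v+Rw^k$, where $w_j^k:=\dual{q_j}{\K_jv}(q_j^k-q_j)$ on $\BB_1$ and $w_j^k:=0$ on $\BB\setminus\BB_1$. Finally, any $\BB'\subset\BB$ is attained by $z=Rw$, where $w_j=q_j$ on $\BB'$ and $w_j=0$ on $\BB\setminus\BB'$. Together with (a), this proves (d).
\end{proof}

Parts (a) and (b) need no additional hypothesis. They show that each directional derivative is represented by an element of $\partial_BS(u)$, as stated in \cite[Theorem~3.5]{DLR}. Part (c) covers the anisotropic total variation in any space dimension. It also shows that the second inclusion in \eqref{eq:claim} can fail.

\begin{example}\label{ex:2}
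Let $n=3$, $m=4$, $d=1$, $A=I$ and $\K x=(x_1,\,x_3-x_1,\,x_2,\,x_3-x_2)$. This injective map lists the differences along the edges of a square with one corner value fixed at zero. For $u=(0,0,2)$ we have $y=0$, the only slack variable is $q=(1,1,1,1)$, and
\[
\KK=\{v:0\le v_1\le v_3,\ 0\le v_2\le v_3\}.
\]
The subspace $V:=V(\{3,4\})$ is spanned by $(0,1,0)$, so $V\cap\KK=\{0\}$. If $G(0,V)$ belonged to $\partial_BS(u)$, then Theorem~\ref{thm:sub}(c) would give $V=V(\BB_1)$ with $\BB_1$ attained by some $z\in V\cap\KK$. But then $z=0$, $\BB_1=\emptyset$ and $V=\{0\}$, a contradiction.
\end{example}

The gap in the proof of \cite[Theorem~3.3]{DLR} is that it prescribes the discrete gradients of the approximating states, which injectivity of $\K$ does not permit.

\section{Stationarity conditions}
Let $J:\R^n\times\R^n\to\R$ be continuously differentiable. The strong stationarity system of \cite[Theorem~4.2]{DLR} consists of \eqref{eq:slack} and the relations \eqref{eq:strong} below. It does not depend on \eqref{eq:claim}. As in \cite{DLR}, we use Mignot's idea \cite{Mignot} of testing with two kinds of directions, but no projection operators are needed.

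\begin{theorem}
Let $u$ be a local minimizer of $J(S(\cdot),\cdot)$ on $\R^n$, and let $y=S(u)$. Then there are $p,\mu\in\R^n$ such that
\begin{equation}\label{eq:strong}
Lp=\nabla_yJ(y,u)-\mu,\qquad p+\nabla_uJ(y,u)=0,\qquad p\in\KK,\qquad\dual{\mu}{v}\ge0\quad\forall\,v\in\KK.
\end{equation}
\end{theorem}

\begin{proof}
Define $p$ and $\mu$ by the two equations. Local optimality and Theorem~\ref{thm:main} give
\[
\dual{\nabla_yJ(y,u)}{S'(u;h)}\ge\dual{p}{h}\qquad\forall\,h\in\R^n.
\]
If $h=Lv$ with $v\in\KK$, then $S'(u;h)=v$, and we get $\dual{\mu}{v}\ge0$. If $h$ lies in the polar cone $\KK^\circ$, then $S'(u;h)=0$, and we get $\dual{p}{h}\le0$. Hence $p\in\KK^{\circ\circ}$, which equals $\KK$ because $\KK$ is a closed convex cone.
\end{proof}

\section{Conclusions}
Along rays from the solution, the active terms of the total variation are exactly linear in the step length. After rescaling, the first-order part of the energy therefore acts as a penalty for the cone $\KK$, and the differentiability theorem follows from the single inequality \eqref{eq:key}. Strong stationarity and the linear representation of directional derivatives also hold without further assumptions. The description of $\partial_BS(u)$ by subsets of the biactive set holds under nondegeneracy, and for $d=1$ after restriction to attainable subsets. We have not determined $\partial_BS(u)$ at degenerate points when $d\ge2$. Example~\ref{ex:1} shows that in general no finite list of matrices describes it there.

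\begin{thebibliography}{99}
\bibitem{Attouch} H.~Attouch, \emph{Viscosity solutions of minimization problems}, SIAM J. Optim., 6 (1996), pp.~769--806.
\bibitem{BS} J.~F. Bonnans and A.~Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.
\bibitem{Christof} C.~Christof, \emph{Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind}, doctoral thesis, TU Dortmund, 2018.
\bibitem{CW} C.~Christof and G.~Wachsmuth, \emph{Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators}, arXiv:1711.02720, 2017.
\bibitem{DLR} J.~C. De los Reyes, \emph{Bouligand analysis and discrete optimal control of total variation-based variational inequalities}, arXiv:2504.09272, 2025.
\bibitem{DLRM} J.~C. De los Reyes and C.~Meyer, \emph{Strong stationarity conditions for a class of optimization problems governed by variational inequalities of the second kind}, J. Optim. Theory Appl., 168 (2016), pp.~375--409.
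\bibitem{DLRV} J.~C. De los Reyes and D.~Villac\'is, \emph{Optimality conditions for bilevel imaging learning problems with total variation regularization}, arXiv:2107.08100, 2021.
\bibitem{Do} C.~N. Do, \emph{Generalized second-order derivatives of convex functions in reflexive Banach spaces}, Trans. Amer. Math. Soc., 334 (1992), pp.~281--301.
\bibitem{FM} A.~V. Fiacco and G.~P. McCormick, \emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}, Wiley, New York, 1968.
\bibitem{Haraux} A.~Haraux, \emph{How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities}, J. Math. Soc. Japan, 29 (1977), pp.~615--631.
\bibitem{Mignot} F.~Mignot, \emph{Contr\^ole dans les in\'equations variationnelles elliptiques}, J. Funct. Anal., 22 (1976), pp.~130--185.
\bibitem{OM} W.~Ouyang and A.~Milzarek, \emph{Variational properties of decomposable functions. Part~I: Strict epi-calculus and applications}, arXiv:2311.07267, 2023.
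\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, Princeton, 1970.
\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}, Springer, Berlin, 1998.
\bibitem{Shapiro} A.~Shapiro, \emph{On a class of nonsmooth composite functions}, Math. Oper. Res., 28 (2003), pp.~677--692.
\end{thebibliography}

\end{document}
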